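\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{Exponential Compactness of Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic reservoir computer with $L$ binary detectors has $2^L$ outcome probabilities to use as readouts. Such machines are universal, but it has remained unclear whether these readouts can do the work of $2^L$ deterministic nodes, and how many runs this would take. We answer both questions for memory and polynomial tasks. With exact probabilities, a stochastic echo state network with $L$ detectors can recall each of its last $2^L-1$ inputs to any accuracy. This number is optimal, and a deterministic reservoir needs $2^L-1$ nodes to match it. With finitely many runs, we determine the exchange rate between hardware and runtime. Computing the polynomials of degree $d$ in the last $N$ inputs takes $\Theta((N/L)^d)$ runs, for every $L$ from a constant multiple of $\log N$ up to $N$. This rate is attained at a fixed noise level, and no device with $2^L$ outcomes and a linear readout improves on it, with or without entanglement. Both results apply to previously proposed qubit and optical networks.
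\end{abstract}

A reservoir computer (RC) drives a fixed dynamical system with an input sequence and trains only a linear combination of the signals it produces. Large enough reservoirs approximate every task with fading memory \cite{GO}, but a given reservoir is limited by its number of signals. In particular, a deterministic reservoir with $N$ nodes can reconstruct at most $N$ past inputs \cite{Jaeger,Dambre}, so that a longer memory requires proportionally more hardware.

Ehlers, Nurdin and Soh \cite{ENS} proposed to escape this limit by training on the probabilities of the outcomes of a random system. A device with $L$ binary detectors then has $2^L$ computational nodes. They proved that stochastic echo state networks (ESNs) are universal, by an argument that gives no bound on $L$. They left open whether the additional nodes can be put to use, and whether resolving them takes exponentially many runs. There are reasons for doubt. The network has only $O(L^2)$ internal weights, it carries just $L$ bits from one step to the next, and its simulated performance stopped improving after a few detectors. Other studies also find that sampling noise can hide most of a large readout space \cite{Hu,Polloreno,Kim}.

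We show that the exponential saving is real, and we find its cost. First, for essentially any smooth activation function, the $2^L$ readouts can be made to span a constant and a delay line of length $2^L-1$, to any accuracy. Every node then does useful work. Second, in suitably designed networks each run of $L$ detectors is worth $\Theta(L)$ nodes of a delay line, and this remains true until the memory is exponentially longer than $L$. An analogous law holds for nonlinear tasks of every fixed degree, together with a matching lower bound.

In both results the device holds exponentially fewer bits than are needed to write down the inputs that it recalls. The memory therefore resides in the distribution of outcomes. This distinguishes it from schemes that protect a stored record against noise and decode it from a single outcome \cite{Toyoizumi,Baumann}. Earlier work is compared in more detail in Supplementary Information \ref{si:related}.

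\subsection*{Stochastic Echo State Networks}

We use the networks of Ref.~\cite{ENS} with two outcomes per detector and inputs $u_k\in[-1,1]$. The activation function is a fixed continuous map $\varrho:[-R,R]\to(0,1)$. Given the outcome $x_k\in\{0,1\}^L$, the components of $x_{k+1}$ are independent, with
\begin{equation}
\Pr(x_{k+1,i}=1\mid x_k)=\varrho(z_{k,i}),\qquad z_k=Ax_k+Bu_k+h .
\end{equation}
The weights must keep every $z_{k,i}$ in $[-R,R]$, so the noise of a detector cannot be reduced as $L$ grows. The offset $h$ is equivalent to a constant input channel. It is not needed for our first theorem.

The vector of outcome probabilities obeys $P_{k+1}=p(u_k)P_k$. The entries of the transition matrix $p(u)$ are bounded away from zero. Hence every history $u=(u_{-1},u_{-2},\dots)$ determines a unique distribution $P(u)$ at time $0$, and the network has fading memory \cite{ENS}. With exact probabilities the output is $W^\top P(u)$, where $W\in\mathbb{R}^{2^L}$ is trained. With $S$ independent runs on the same history, giving outcomes $x^{[1]},\dots,x^{[S]}$ at time $0$, the probabilities are replaced by frequencies and the output is
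\begin{equation}\label{eq:output}
\hat y=\frac1S\sum_{s=1}^S W(x^{[s]}).
\end{equation}

\subsection*{Memory and Polynomial Tasks}

Let $\V_{N,d}$ be the space of polynomials of degree at most $d$ in $u_{-1},\dots,u_{-N}$. It has dimension $\binom{N+d}{d}$. These are the truncated Volterra series, which approximate every functional with fading memory as $N$ and $d$ grow \cite{BoydChua}.

\begin{definition}
A stochastic RC {\bf recalls $N$ inputs within $\delta$} if there are $W_1,\dots,W_N$ with $|W_j^\top P(u)-u_{-j}|\le\delta$ for every $j\le N$ and every history $u$. It {\bf resolves $\V_{N,d}$ with $S$ runs} at tolerance $\delta$ if for every $f\in\V_{N,d}$ there is a $W$ with $\E(\hat y-f)^2\le\delta\,\E f^2$. Here the inputs are independent and uniform on $[-1,1]$, and the expectation includes the shot noise.
\end{definition}

In both cases a single reservoir has to serve all of the tasks, and only $W$ may change.

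\section*{Results}

\subsection*{Memory of Stochastic ESNs}

Our first result gives the exact memory of $L$ detectors.

\begin{theorem}[Exponential memory]\label{thm:memory}
Suppose that $\varrho$ is twice continuously differentiable near $0$, that $\varrho'(0)\ne0$, and that $\varrho$ is not affine on any neighborhood of $0$. Let $L\ge1$ and $0<\delta<1$.
\begin{enumerate}
\item[(i)] There is a stochastic ESN with $L$ detectors and $h=0$ that recalls $2^L-1$ inputs within $\delta$.
\item[(ii)] If $\varrho$ is also real analytic near $0$, there is a neighborhood $\mathcal A$ of the zero matrix with the following property. For almost every $(A,B)\in\mathcal A\times\mathbb R^L$, the network with weights $A$, $\beta B$ and $h=0$ recalls $2^L-1$ inputs within $\delta$ for all sufficiently small $\beta>0$.
\item[(iii)] No functions, linear or otherwise, of $n$ real signals that depend continuously on the inputs can reproduce $n+1$ past inputs uniformly within $\delta$. Thus $2^L-1$ is optimal, and a deterministic RC with continuous dynamics needs $2^L-1$ nodes to match it.
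\end{enumerate}
\end{theorem}

Part (ii) shows that the effect needs no special design, since small random weights produce it almost surely. The saving extends to nonlinear tasks, as we show in two corollaries in the Methods section. The space $\V_{N,d}$ requires $d\log_2N+O_d(1)$ detectors. For Volterra series of unbounded degree whose kernels decay as a power of the delay, $L$ detectors reach an error of $e^{-\Omega(L/\log L)}$, while the error of $L$ deterministic nodes decays only as a power of $L$.

\subsection*{Trading Detectors for Runs}

The networks of Theorem \ref{thm:memory} are weakly coupled, and weakly coupled networks need a number of runs that is exponential in the memory length (Corollary \ref{cor:weak}). A stronger coupling removes this cost. We call $\varrho$ \emph{restoring} if it is strictly increasing and there are an increasing affine map $\Lambda:[0,1]\to[-R,R]$ and numbers $p_-<p_0<p_+$ in $(0,1)$ such that the iterates of $F=\varrho\circ\Lambda$ converge to $p_-$ on $[0,p_0)$ and to $p_+$ on $(p_0,1]$. This says that a large population of detectors driven by its own average is bistable.

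\begin{theorem}[Exchange rate]\label{thm:runs}
Fix $d\ge1$ and $0<\delta<1$, and let $N>d$.
\begin{enumerate}
\item[(i)] Suppose that a device returns one of $2^L$ outcomes per run, with any dependence on the inputs, and resolves $\V_{N,d}$ with $S$ runs. Then
\[
2^L\ge\binom{N+d}{d}\qquad\text{and}\qquad S\ge\frac{(1-\sqrt\delta)^2}{20\,(3L+3)^d}\binom Nd .
\]
\item[(ii)] Let $\varrho$ be restoring. There is a constant $C$, depending only on $\varrho$, $d$ and $\delta$, such that whenever $C\log N\le L\le N$, some stochastic ESN with at most $L$ detectors resolves $\V_{N,d}$ with at most $C(N/L)^d$ runs.
\end{enumerate}
\end{theorem}

The optimal tradeoff is therefore
\begin{equation}
S\,L^d=\Theta(N^d),
\end{equation}
and it holds down to within a constant factor of the smallest $L$ for which the task is possible at all. A deterministic RC with an affine readout needs $\binom{N+d}{d}-1$ nodes for the same tasks. A stochastic ESN can replace it with logarithmically many detectors, and for large $N$ it uses fewer runs than the deterministic RC has nodes.

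\subsection*{Examples}

The qubit reservoir network of Ref.~\cite{ENS} has $\varrho(\zeta)=\sin^2(\zeta+\pi/4)$ with $R<\pi/4$. Theorem \ref{thm:memory} applies for every such $R$, and Theorem \ref{thm:runs}(ii) applies when $R>1/2$. The stochastic optical network has $\varrho(\zeta)=1-e^{-(\zeta+1)^2}$ with $R<1$. Theorem \ref{thm:memory} again applies for every such $R$, and Theorem \ref{thm:runs}(ii) applies when $R\ge0.9$. Both designs thus attain the optimal laws within the ranges for which they were proposed. The conditions are checked in Supplementary Information \ref{si:designs}.

\section*{Discussion}

The number of computational nodes of a stochastic ESN is an accurate measure of its memory in the limit of infinite statistics. With finite statistics, hardware can be exchanged for runtime over an exponentially wide range. For memory tasks the product $LS$ stays of order $N$, so the saving is in the size of the device and does not extend to the total number of detections. As in Ref.~\cite{ENS}, the same input has to be presented on every run.

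It was suggested in Ref.~\cite{ENS} that stochastic RCs could serve as a baseline for separating the benefit of entanglement from that of a large state space. For resolving $\V_{N,d}$, Theorem \ref{thm:runs} settles this comparison. Its lower bound covers any quantum reservoir read by $L$ binary detectors, even a noiseless one with unmeasured memory qubits. Within the range of the theorem, such a reservoir saves at most a constant factor in runs over a noisy classical network.

Some limitations should be kept in mind. The networks of Theorem \ref{thm:runs}(ii) are engineered, and our constants are far too large for present devices. The degree and the tolerance are fixed in that theorem. Its lower bound concerns the linear readout \eqref{eq:output}, and does not apply if estimates from different runs are multiplied together. We do not know whether any simple random ensemble of strongly coupled networks comes close to the optimal exchange rate.

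\section*{Methods}

For Theorem \ref{thm:memory} we linearize the evolution of $P_k$ in the input. This gives a linear reservoir of dimension $2^L-1$, and the memory of a linear reservoir is the rank of its controllability matrix \cite{Jaeger,GGO,Ballarin}. The usual genericity arguments do not show that this rank is full, because our transition matrices have $4^L$ entries but only $L^2$ parameters. We prove it by showing that each added detector doubles the number of independent readouts.

For Theorem \ref{thm:runs}(ii), each run records $\Theta(L)$ inputs starting from a random time, and then counts exactly how long ago it did so. Different runs see different parts of the past, and the readout weights each record by the inverse of its probability. Random sampling from a moving window \cite{BDM} and inverse probability weighting \cite{HT} are standard ideas. The difficulty is to carry them out with $O(L)$ noisy detectors and fixed weights, from an arbitrary initial state, for a time that may be exponential in $L$. We build Boolean gates from detectors, registers from gates, and a recorder from registers.

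Throughout, $c$ and $C$ denote positive constants that may change from line to line. In the proof of Theorem \ref{thm:runs} they depend only on $\varrho$, $d$ and $\delta$.

\subsection*{Controllability}

Assume the hypotheses of Theorem \ref{thm:memory}, take $h=0$, and put $N=2^L-1$. Let $T=p(0)$, let $\pi$ be its stationary distribution, and let $v=p'(0)\pi$. The vector $v$ is linear in $B$. It lies in the $N$-dimensional space $\mathcal Z$ of vectors whose entries sum to zero.

\begin{lemma}\label{lem:control}
There are pairs $(A,B)$, with $A$ arbitrarily small, for which $v,Tv,\dots,T^{N-1}v$ is a basis of $\mathcal Z$.
\end{lemma}

\begin{proof}
Let $Q=T^\top$, so that $(Qf)(x)=\E[f(x_{k+1})\mid x_k=x]$ at zero input. Unconditional expectations in this proof are stationary. Call $A$ \emph{good} if $Q$ has simple real eigenvalues and every nonconstant eigenfunction $f$ satisfies
\begin{enumerate}
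\item[(a)] $\E[x_if]\ne0$ for some $i$, and
\item[(b)] $f^\top v\ne0$ for some $B$.
\end{enumerate}
If $A$ is good, any $B$ outside finitely many hyperplanes satisfies (b) for all $f$ at once. Then $v$ has a nonzero component along each eigenvector of $T$ in $\mathcal Z$, and the Vandermonde determinant gives the lemma. We construct a good $A$ by induction, in which property (a) is needed to propagate (b).

\emph{The diagonal.} An isolated detector with self-coupling $s$ has second eigenvalue $\lambda=\varrho(s)-\varrho(0)$ and mean $m=\varrho(0)/(1-\lambda)$. Put
\[
c_0=(1-m)\varrho'(0)+m\varrho'(s),\qquad c_1=\varrho'(s)-\varrho'(0),\qquad c_2=(1-m)\varrho''(0)+m\varrho''(s).
\]
On a small interval around $0$, the function $\varrho'$ is nonconstant and has constant sign, so $\lambda$ and $m$ are injective in $s$. Every such interval therefore contains a nonempty open set of $s$ for which $\lambda c_0c_1\ne0$. For these $s$, the rational functions
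\begin{align*}
\Phi_s(\mu)&=\frac{(1-2m)c_0}{1-\lambda\mu}-\frac{m(1-m)c_1}{\lambda(1-\mu)},&
\Psi_s(\mu)&=c_2+\frac{c_0c_1\mu}{1-\lambda\mu}-\frac{c_0c_1}{\lambda(1-\mu)}
\end{align*}
have a pole at $\mu=1$, and so they have finitely many zeros.

For $U\subseteq\{1,\dots,L\}$ write $\lambda_U=\prod_{i\in U}\lambda(s_i)$. Choose $s_L,s_{L-1},\dots,s_1$ from the open set, in this order, so that the $2^L$ numbers $\lambda_U$ are distinct and
\begin{equation}\label{eq:nonres}
\Phi_{s_j}(\lambda_U)\,\Psi_{s_j}(\lambda_U)\ne0\qquad\text{whenever }\emptyset\ne U\subseteq\{1,\dots,j-1\}.
\end{equation}
This is possible because the conditions in which $i$ is the smallest index exclude only finitely many values of $s_i$.

\emph{Adding a detector.} We show that for each $j\le L$ there are good lower triangular $j\times j$ matrices with diagonal $s_1,\dots,s_j$ and arbitrarily small off-diagonal entries. The case $j=0$ is vacuous. Take such a network of $j-1$ detectors, with state $x$ and operator $Q$, and put $s=s_j$. Its eigenvalues $\mu$ can be taken as close as we wish to the $\lambda_U$ with $U\subseteq\{1,\dots,j-1\}$. We may therefore assume that all of the numbers $\mu$ and $\lambda\mu$ are distinct and nonzero. By \eqref{eq:nonres} we may also assume that $\Phi_s(\mu)\Psi_s(\mu)\neq0$ for $\mu\ne1$. By (a), there is a linear form $g(x)$ with $\E[gf]\ne0$ for all nonconstant eigenfunctions $f$.

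Add a detector $y$ whose activation has argument $sy+\epsilon g(x)$, and write $\tilde y=y-m$. The conditional mean of the next value of $\tilde y$ is $a_\epsilon(x)+b_\epsilon(x)\tilde y$, where
\[
a_\epsilon=\epsilon c_0g+O(\epsilon^2),\qquad b_\epsilon=\lambda+\epsilon c_1g+O(\epsilon^2).
\]
By conditional independence, the new operator acts as
\begin{equation}\label{eq:Qeps}
Q_\epsilon(\varphi+\tilde y\psi)=Q\varphi+a_\epsilon Q\psi+\tilde y\,b_\epsilon Q\psi
\end{equation}
for functions $\varphi,\psi$ of $x$. For small $\epsilon$ its eigenvalues are simple and real. The old eigenfunctions persist and keep properties (a) and (b), since $y$ does not influence $x$. For each old eigenfunction $f$ with eigenvalue $\mu$, there is also a new eigenfunction $\tilde f=\varphi+\tilde y\psi$ with eigenvalue $\theta$, where
\[
\varphi=O(\epsilon),\qquad \psi=f+O(\epsilon),\qquad\theta=\lambda\mu+O(\epsilon).
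\]
To check (b) for $\tilde f$ we couple the input to $y$ alone, with unit weight. Then $\tilde f^\top v=\E[\varrho'(sy+\epsilon g)\,Q\psi]$.

If $f=1$, then $\E[y\tilde f]\to m(1-m)$ and $\tilde f^\top v\to c_0$ as $\epsilon\to0$, and both limits are nonzero. Now let $f$ be nonconstant, and put $\gamma=\mu\,\E[gf]\ne0$. Averaging the equation $\theta\psi=b_\epsilon Q\psi$ over $x$ gives
\[
\E\psi=-\frac{\epsilon\gamma c_1}{\lambda(1-\mu)}+O(\epsilon^2).
\]
The new stationary law is within $O(\epsilon)$ of a product law under which $\tilde y$ has mean zero. Hence $|\E[\tilde y\chi]|=O(\epsilon\max|\chi|)$ for every function $\chi$ of $x$. Stationarity and \eqref{eq:Qeps} then give $\E[\tilde yf]=\epsilon\gamma c_0+\lambda\mu\,\E[\tilde yf]+O(\epsilon^2)$, so that
\[
\E[\tilde yf]=\frac{\epsilon\gamma c_0}{1-\lambda\mu}+O(\epsilon^2).
\]
Finally we use $\E\tilde f=0$, the identity $\tilde y^2=m(1-m)+(1-2m)\tilde y$, and the expansion $\varrho'(sy+\epsilon g)=c_0+c_1\tilde y+\epsilon g\varrho''(sy)+o(\epsilon)$. They yield
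\begin{align*}
\E[y\tilde f]&=m(1-m)\E\psi+(1-2m)\E[\tilde yf]+O(\epsilon^2)=\epsilon\gamma\,\Phi_s(\mu)+O(\epsilon^2),\\
\tilde f^\top v&=c_0\E\psi+c_1\mu\,\E[\tilde yf]+\epsilon\gamma c_2+o(\epsilon)=\epsilon\gamma\,\Psi_s(\mu)+o(\epsilon).
\end{align*}
Both are nonzero for small $\epsilon\ne0$, which completes the induction.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:memory}}

\begin{proof}
Write the characteristic polynomial of $T$ on $\mathcal Z$ as $t^N-\sum_{i=1}^Na_it^{N-i}$, and put $\eta=\sum_i|a_i|$. When $A=0$ the matrix $T$ vanishes on $\mathcal Z$. There is therefore an open ball $\mathcal A$ around $0$ on which $\eta\le\delta/3$, and on which all components of $Ax$ lie in the neighborhood where $\varrho$ is smooth. Take $A\in\mathcal A$ and $B$ as in Lemma \ref{lem:control}, and run the network with input weights $\beta B$.

The deviation $e_k=P_k-\pi$ satisfies $e_{k+1}=Te_k+(p(\beta u_k)-T)P_k$. Since $T$ has positive entries, it strictly contracts $\mathcal Z$ in the 1-norm, and so $e_k=O(\beta)$. Substituting this bound gives $e_{k+1}=Te_k+\beta u_kv+O(\beta^2)$. Thus, uniformly in the history,
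\begin{equation}\label{eq:response}
P(u)=\pi+\beta\sum_{k\ge1}u_{-k}T^{k-1}v+O(\beta^2).
\end{equation}

The vectors $\pi,v,\dots,T^{N-1}v$ form a basis of $\mathbb R^{2^L}$. For $j\le N$ we can thus choose $V$ with $V^\top\pi=0$ such that $w_k=V^\top T^{k-1}v$ equals $1$ for $k=j$ and $0$ for all other $k\le N$. The sequence $w_k$ is absolutely summable. By the Cayley--Hamilton theorem, $w_k=\sum_ia_iw_{k-i}$ for $k>N$, and hence
\[
\sum_{k>N}|w_k|\le\eta\Big(1+\sum_{k>N}|w_k|\Big).
\]
The sum on the left is therefore at most $\eta/(1-\eta)\le\delta/2$. With $W_j=V/\beta$, Eq.~\eqref{eq:response} gives $|W_j^\top P(u)-u_{-j}|\le\delta/2+O(\beta)$. This proves (i).

If $\varrho$ is analytic near $0$, then $\det(\pi,v,\dots,T^{N-1}v)$ is analytic on $\mathcal A\times\mathbb R^L$. By Lemma \ref{lem:control} it is not identically zero, so it vanishes only on a null set. The argument above applies wherever it is nonzero, which proves (ii).

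For (iii), let $(u_{-1},\dots,u_{-n-1})$ range over the boundary of $[-1,1]^{n+1}$ and set the earlier inputs to zero. By the Borsuk--Ulam theorem, the $n$ signals agree at some pair of histories $u$ and $-u$. Some coordinate of $u$ equals $\pm1$, and any estimate of that coordinate errs by at least $1$ on one of the two histories. Since probabilities sum to one, $L$ detectors provide only $2^L-1$ independent signals.
\end{proof}

Placing networks side by side gives a network whose readouts are the products of theirs \cite{ENS}. This extends the theorem to nonlinear tasks. In the next two corollaries $\varrho$ is as in Theorem \ref{thm:memory}.

\begin{corollary}\label{cor:poly}
For any accuracy, some stochastic ESN with $d\lceil\log_2(N+1)\rceil$ detectors uniformly approximates all of the monomials in $\V_{N,d}$. For sufficiently high accuracy, every stochastic RC that does so has at least $d\log_2(N+1)-\log_2d!$ binary detectors.
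\end{corollary}

\begin{proof}
Use $d$ independent copies of a network that recalls $N$ inputs, and multiply one recalled input, or the constant $1$, from each. Conversely, accurate enough approximations of the monomials are linearly independent, so that $2^L\ge\binom{N+d}d\ge(N+1)^d/d!$.
\end{proof}

\begin{corollary}\label{cor:volterra}
For $s>0$, let $\mathcal F_s$ consist of the Volterra series
\[
f(u)=\sum_{r\ge0}\ \sum_{k_1\ge\dots\ge k_r\ge1}f_{k_1\dots k_r}u_{-k_1}\cdots u_{-k_r}
\qquad\text{with}\qquad\sum|f_{k_1\dots k_r}|\prod_{i}(k_i+1)^s\le1 .
\]
For every integer $m\ge1$, a single stochastic ESN with at most $m(2+\ln m)$ detectors approximates every $f\in\mathcal F_s$ uniformly within $2^{1-sm}$. A deterministic RC with $n$ nodes, continuous dynamics and arbitrary readouts has error at least $(n+2)^{-s}$ on some $f\in\mathcal F_s$.
\end{corollary}

\begin{proof}
The terms with $\prod_i(k_i+1)>2^m$ contribute at most $2^{-sm}$. In every other term $r\le m$ and $(k_j+1)^j\le2^m$, so $u_{-k_j}$ can be recalled by a network of $\lceil m/j\rceil$ detectors. Place these networks side by side for $j=1,\dots,m$, with enough accuracy to approximate each retained monomial within $2^{-sm}$. They use $\sum_j\lceil m/j\rceil\le m(2+\ln m)$ detectors. The lower bound follows from the proof of Theorem \ref{thm:memory}(iii), because $(k+1)^{-s}u_{-k}\in\mathcal F_s$.
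\end{proof}

\subsection*{Shot Noise}

From now on the inputs are independent and uniform, $\|\cdot\|$ is the $L^2$ norm, and $x$ is the outcome of one run. Suppose that a task $f$ with $\|f\|=1$ is computed from $S$ runs at tolerance $\delta$. With $w(u)=W^\top P(u)$, this means that
\begin{equation}\label{eq:biasvar}
\|f-w\|^2+\frac{\|W(x)\|^2-\|w\|^2}{S}\le\delta .
\end{equation}
Hence $\|w\|\le2$, $\|W(x)\|^2\le5S$, and $\E[fW(x)]=\E[fw]\ge1-\sqrt\delta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:need}
\big\|\E[f\mid x]\big\|^2\ge\frac{(1-\sqrt\delta)^2}{5S}.
\end{equation}
The lower bound now follows by the usual proof of the level-$d$ inequality \cite{ODonnell}. For $d=1$ it parallels known bounds for estimation under communication constraints \cite{HOW}.

\begin{proof}[Proof of Theorem \ref{thm:runs}(i)]
If $2^L<\dim\V_{N,d}$, some unit vector in $\V_{N,d}$ is orthogonal to all of the readouts, which contradicts \eqref{eq:biasvar}.

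For $U\subseteq\{1,\dots,N\}$ with $|U|=d$, let $f_U=3^{d/2}\prod_{k\in U}u_{-k}$, so that $\|f_U\|=1$. Bonami's inequality \cite[Theorem 9.21]{ODonnell} states that a polynomial of degree $d$ in independent random signs has $L^q$ norm at most $(q-1)^{d/2}$ times its $L^2$ norm, for $q\ge2$. Let $g=\sum_Ub_Uf_U$ with $\sum_Ub_U^2=1$. Applying the inequality conditionally on the absolute values of the inputs gives $\|g\|_q^2\le(3(q-1))^d$. For an outcome $a$ of positive probability, Jensen's inequality gives $|\E[g\mid x=a]|\le\|g\|_q\Pr(x=a)^{-1/q}$. We maximize over $(b_U)$ for each $a$ and take $q=L+2$, obtaining
\[
\sum_U\big\|\E[f_U\mid x]\big\|^2\le(3L+3)^d\sum_a\Pr(x=a)^{1-2/q}\le(3L+3)^d\,2^{2L/q}\le4(3L+3)^d .
\]
Each of the $\binom Nd$ terms on the left satisfies \eqref{eq:need}.
\end{proof}

\begin{corollary}\label{cor:weak}
Suppose that $\mathrm{Lip}(\varrho)\max_i\sum_j|A_{ij}|\le g$ for some $0<g<1$. If the network resolves $\V_{N,1}$ with $S$ runs, then $S\ge(1-\sqrt\delta)^2g^{1-N}/(30L)$.
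\end{corollary}

\begin{proof}
Take two histories that differ only in $u_{-N}$, and couple the two networks optimally at each detector. After the differing input has been read, the largest probability that a detector disagrees shrinks by a factor $g$ per step. The laws at time $0$ are thus within $Lg^{N-1}$ in total variation. For $f=\sqrt3u_{-N}$ this gives $\E|\E[f\mid x]|\le2\sqrt3Lg^{N-1}$, and hence $\|\E[f\mid x]\|^2\le6Lg^{N-1}$. Now apply \eqref{eq:need}.
\end{proof}

\subsection*{Boolean Gates}

For the rest of the Methods section, $\varrho$ is restoring. A \emph{bundle} is a set of detectors with identical incoming weights, and its \emph{level} is the fraction of them that show $1$. It has \emph{value} $1$ if its level is at least $(p_0+p_+)/2$, value $0$ if its level is at most $(p_0+p_-)/2$, and no value otherwise. A single detector always has a value. A Boolean function of several bundles is \emph{forced} to a bit if it equals that bit however the missing values are filled in. The next lemma combines von Neumann's signal restoration \cite{vN} with Huffman's hazard-free circuits \cite{Huffman}.

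\begin{lemma}\label{lem:gate}
For every $D$ there are constants $\tau$ and $K$ with the following property. For every Boolean function of at most $D$ bundles and every width $w$, there is a gate made of at most $Kw$ detectors. If the function is forced to a bit at time $k$, then the output bundle of the gate has that value at time $k+\tau$, except with conditional probability at most $Ke^{-w/K}$. Given the state at time $k$, different gates fail independently.
\end{lemma}

\begin{proof}
A \emph{chain} consists of $H$ bundles of width $w$. The activation of the first has argument $\Lambda(t)$, where the \emph{drive} $t\in[0,1]$ is an affine function of the levels of other bundles. Each later bundle is driven in the same way by the level of its predecessor. For fixed $H$, Hoeffding's inequality and the uniform continuity of $F$ show that the last level, $H$ steps later, is within any fixed distance of $F^H(t)$, except with probability exponentially small in $w$.

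Call $s=(\text{last level}-p_-)/(p_+-p_-)$ the \emph{signal} of the chain. Given $\theta,\epsilon>0$, the monotonicity of $F$ lets us choose $H$ so that the following holds outside an event of probability at most $2He^{-cw}$. The signal lies in $[-\epsilon,1+\epsilon]$ for every drive. It is within $\epsilon$ of $1$ if $t\ge p_0+\theta/4$, and within $\epsilon$ of $0$ if $t\le p_0-\theta/4$.

The gate has three stages of chains, so $\tau=3H$. The first stage has one chain for each argument, driven by its level, with signal $s_i$. The second has one chain for each partial assignment that forces the function to $1$. If the assignment fixes $r$ arguments, the drive is $p_0+\theta(\sum_i\tilde s_i-r+1/2)$. Here the sum is over those arguments, and $\tilde s_i$ is $s_i$ or $1-s_i$ according as the assigned bit is $1$ or $0$. The third stage is a single chain with drive $p_0+\theta(\sum s-1/2)$, where the sum is over the signals of the second stage.

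Choose $\theta$ so small that all drives lie in $[0,1]$ for all levels, and that a level with a value is at least $\theta/4$ from $p_0$. Choose $\epsilon\le3^{-D}/4$ so small that a signal within $\epsilon$ of a bit gives the last bundle that value. A second-stage signal is then within $\epsilon$ of $1$ if all of its assigned bits match the values of the arguments. It is within $\epsilon$ of $0$ if one of them contradicts a value.

If the function is forced to $1$, the existing values form one of the assignments, so the last drive is at least $p_0+\theta/4$. If it is forced to $0$, every assignment contradicts an existing value, so the last drive is at most $p_0-\theta/4$. Independence holds because different gates use different detectors.
\end{proof}

We observe the gates at multiples of $\tau$, and call the interval from $j\tau$ to $(j+1)\tau$ \emph{cycle} $j$. At these times the gates form a synchronous Boolean network.

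\subsection*{Registers}

Protecting each bit separately for $N$ steps would multiply the number of detectors by $\log N$. Following Taylor \cite{Taylor}, we instead correct a long codeword continually. We need a code with a large cyclic symmetry, which will allow us to compute on it. Such codes were obtained by Panteleev and Kalachev \cite{PK} from the expanding lifts of Ref.~\cite{ACKM}, and the decoder is that of Refs.~\cite{SS,Zemor}. We include a proof of the form that we use.

\begin{lemma}\label{lem:code}
There are constants $\Delta$ and $0<\alpha<1/8$ such that the following holds for all large $b$, with $\ell=2^b$ and $n=\Delta b\ell$. There are a linear code $\mathcal C\subseteq\F_2^n$ and a permutation $\sigma$ of the coordinates that preserves $\mathcal C$, with these properties.
\begin{enumerate}
\item[(a)] The map $Y=1+\sigma$ satisfies $Y^\ell=0$, and there are $v_1,\dots,v_{2b}\in\mathcal C$ for which the vectors $Y^jv_i$ with $0\le j<\ell$ are linearly independent.
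\item[(b)] There is a map $\mathrm{Dec}:\F_2^n\to\F_2^n$, each output bit of which depends on at most $\Delta^2$ input bits. For every set $E$ of at most $4\alpha n$ coordinates there is a set $E'$ with $|E'|\le|E|/2$, such that if a word agrees with a codeword outside $E$, then its image agrees with that codeword outside $E'$.
\item[(c)] Every nonzero codeword has weight greater than $4\alpha n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta_0=1/50$, $\gamma=\delta_0^{3/2}/8$ and $\alpha=\delta_0^2/32$, and let $\Delta$ be a large constant. By Ref.~\cite{MSS}, for every $b$ there is a $\Delta$-regular bipartite multigraph with $b$ vertices on each side whose biadjacency matrix $J_1$ has second singular value at most $2\sqrt\Delta$. Give each edge $e=(i,j)$ an independent uniform shift $s_e\in\mathbb Z_\ell$. Replace it by the $\ell$ edges joining $(i,t)$ to $(j,t+s_e)$ for $t\in\mathbb Z_\ell$. The lifted graph has $n$ edges. Its singular values are those of the matrices $J_\chi$, in which edge $e$ has weight $\chi(s_e)$, as $\chi$ ranges over the characters of $\mathbb Z_\ell$.

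\emph{Expansion.} Fix $\chi\ne1$ and unit vectors $y,z\in\mathbb C^b$, and put $M=12/\gamma$. Obtain $y'$ and $z'$ by setting to zero the entries of modulus greater than $M/\sqrt b$. Then $\|y-y'\|_1\le\sqrt b/M$, so
\[
|(y-y')^*J_\chi z|\le|y-y'|^\top J_1|z|\le\Delta/M+2\sqrt\Delta .
\]
The same bound holds for $|y'^*J_\chi(z-z')|$. The remaining term $y'^*J_\chi z'$ is a sum of independent terms of mean zero whose squared moduli total at most $M^2\Delta/b$. By Hoeffding's inequality its modulus exceeds $\Delta/M$ with probability at most $4e^{-\Delta b/(4M^4)}$. Take a union bound over the $2^b$ characters and over the pairs from a $1/4$-net of the unit sphere, of which there are at most $9^{4b}$. The operator norm is at most twice the maximum over such pairs. For large $\Delta$, some choice of shifts therefore gives $\|J_\chi\|\le6\Delta/M+8\sqrt\Delta\le\gamma\Delta$ for all $\chi\ne1$. The lifted graph then has second singular value at most $\gamma\Delta$.

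\emph{The code.} By the Gilbert--Varshamov bound, there is a binary linear code of length $\Delta$ and distance at least $\delta_0\Delta$ with at most $\Delta/4$ parity checks. Order the edges at each lifted vertex as they are ordered in the base graph. Let $\mathcal C$ consist of the edge labelings that belong to this short code at every vertex, and let $\sigma$ be the shift $t\mapsto t+1$. Since $\ell$ is a power of two, $Y^\ell=1+\sigma^\ell=0$. Over the ring $\F_2[Y]/(Y^\ell)$, the code is the kernel of a matrix with $\Delta b$ columns and at most $\Delta b/2$ rows. This ring is a quotient of a principal ideal domain, so the matrix has a Smith normal form. Its kernel thus contains a free module of rank at least $\Delta b/2\ge2b$, which proves (a).

\emph{Decoding.} The map $\mathrm{Dec}$ replaces the labels at each left vertex by a nearest word of the short code, and then does the same on the right. Let $U$ be the set of left vertices with at least $\delta_0\Delta/2$ edges in $E$. Then $|U|\le2|E|/(\delta_0\Delta)\le\delta_0b\ell/4$. Let $U'$ be the set of right vertices with at least $\delta_0\Delta/2$ edges to $U$. Errors survive the first round only at $U$, and the second round only in the set $E'$ of edges at $U'$. The expander mixing lemma gives
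\[
\frac{\delta_0\Delta}2|U'|\le\frac{\Delta|U||U'|}{b\ell}+\gamma\Delta\sqrt{|U||U'|}.
\]
Hence $|U'|\le(4\gamma/\delta_0)^2|U|$ and $|E'|\le32\gamma^2\delta_0^{-3}|E|=|E|/2$. This proves (b). A codeword of weight at most $4\alpha n$ is fixed by $\mathrm{Dec}$, and by (b) it is also sent to $0$ by an iterate of $\mathrm{Dec}$. This proves (c).
\end{proof}

Let $r=\lceil\log_2n\rceil$ and $q=2^r$, so that $n\le q<2n$ and $b\le r\le2b$ for large $b$. Let $\omega$ generate the multiplicative group of $\F_q$. Define an $\F_2$-linear map $G:\F_q\to\mathcal C$ by $G(\omega^{i-1})=v_i$ for $1\le i\le r$. By Lemma \ref{lem:code}(a), the codeword
\begin{equation}\label{eq:digits}
\sum_{j=0}^{\ell-1}Y^jG(a_j)
\end{equation}
determines its \emph{digits} $a_0,\dots,a_{\ell-1}\in\F_q$. Together they contain $r\ell\ge n/\Delta$ bits.

We use three kinds of register. A \emph{word register} stores an element of $\mathcal C$. A \emph{field register} stores $a\in\F_q$ as the Hadamard codeword $(\mathrm{Tr}(az))_{z\in\F_q}$, where $\mathrm{Tr}$ is the trace to $\F_2$. A \emph{bit register} stores $n$ copies of a bit. All three encodings have relative distance greater than $4\alpha$. Each cell of a register is the output bundle of a gate. The register \emph{holds} a content if all but a fraction $\alpha$ of its cells have the values prescribed by that content, which is then unique.

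A \emph{machine} has a fixed number of registers. In each cycle it reads a fixed number of external bits, and makes a fixed list of tests of whether a register equals a constant. Depending on these bits and tests, it assigns to each register one of a fixed list of expressions. The allowed expressions are constants for bit registers, and constants or $\omega^j\mathtt a$ for field registers. For word registers they are sums of boundedly many terms, each a constant or of the form $\mathtt p$, $\sigma\mathtt p$ or $G(\omega^j\mathtt a)$. Here $j\in\{-1,0,1\}$, $\mathtt a$ is a field register and $\mathtt p$ is a word register. Since bit registers can store a program counter, any fixed program in these operations defines a machine.

\begin{lemma}\label{lem:machine}
A machine can be built from $O(n)$ detectors, with a cycle length $\tau$ independent of $n$, so that the following holds in each cycle in which the external bits have values, except with conditional probability $O(e^{-cn})$. Suppose that the expression to be assigned to a register is determined by the external bits and by tests of registers that hold a content. Suppose also that it involves only such registers. Then the register holds the result at the end of the cycle.
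\end{lemma}

\begin{proof}
Fix a small $\epsilon>0$. For each test and each term of an expression, we give every cell of the target register a Boolean function of boundedly many cells of the operand. We arrange that, whenever the operand holds a content, all but a fraction $\epsilon$ of these functions are forced to the correct bit.

For $\mathtt p$ and $\sigma\mathtt p$ it suffices to iterate $\mathrm{Dec}$ a bounded number of times. For the other cases we first choose the functions at random. A bit of the encoding of $\omega^j\mathtt a$ or of $G(\omega^j\mathtt a)$ equals $\mathrm{Tr}(\mathtt az_0)$ for some $z_0$. It is the sum of the cells $z$ and $z+z_0$, and for uniform $z$ this sum is forced correctly with probability at least $1-2\alpha\ge2/3$. For a test, we sample a large constant number of cells, and declare equality if at most a fraction $2\alpha$ of them differ from the encoded constant. If equality holds, at least a fraction $1-\alpha$ of all cells have the matching value. Otherwise at least a fraction $3\alpha$ have the opposite value. The test is therefore also forced correctly with probability at least $2/3$.

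For each target cell, take the majority of $D'$ independent such choices. For a fixed pattern of values in the operand, the probability that more than a fraction $\epsilon$ of the majorities are not forced correctly is at most $2^{2n}e^{-D'\epsilon n/18}$. There are at most $3^{2n}$ patterns. For a large constant $D'$, a single choice of functions thus works for all patterns that hold a content.

The gate of each cell evaluates its tests, selects an expression, and evaluates that expression, all as one Boolean function of boundedly many bundles. For small $\epsilon$, all but a fraction $\alpha/2$ of the gates of the register are forced correctly. By Lemma \ref{lem:gate}, a constant width makes each gate fail with probability at most $\alpha/4$. By Hoeffding's inequality, more than a fraction $\alpha/2$ of them fail with probability at most $e^{-cn}$.
\end{proof}

\subsection*{Recorders}

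A \emph{recorder} is a machine that reads $\nu$ data bits $\xi^{(1)},\dots,\xi^{(\nu)}$ in each cycle, where $\nu$ is a constant to be chosen below. It also reads a \emph{coin}, which is a single detector with no incoming weights and so shows $1$ with probability $\kappa=\varrho(0)$. In this subsection and the next we assume that $C\log N\le n\le N$ for a sufficiently large $C$. The program has two stages, and a random trigger restarts it.

\emph{Recording.} The word registers $\mathtt X_1,\dots,\mathtt X_\nu$ start at $0$, and $\mathtt p$ starts at $G(1)$. While $\mathtt p\ne0$, the program repeats these two steps.
\begin{enumerate}
\item Set $\mathtt X_i\leftarrow Y\mathtt X_i$ for each $i$, $\mathtt p\leftarrow Y\mathtt p$ and $\mathtt a\leftarrow1$.
\item While $\mathtt a\ne\omega^r$, set $\mathtt X_i\leftarrow\mathtt X_i+\xi^{(i)}G(\mathtt a)$ for each $i$, and $\mathtt a\leftarrow\omega\mathtt a$.
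\end{enumerate}
The outer loop runs $\ell$ times and the inner loop $r$ times. Data are therefore recorded in $m=r\ell\ge n/\Delta$ cycles of the program. The indices $s_1<\dots<s_m$ of these cycles do not depend on the data, and $s_m=O(n)$. By \eqref{eq:digits}, the bits recorded so far can be read from the $\mathtt X_i$ once the number of elapsed cycles is known.

\emph{Counting.} The second stage serves only to keep the machine running for a long time. Order $\F_q$ as $0<1<\omega<\dots<\omega^{q-2}=\omega^{-1}$. The predecessor $a^-$ of $a\neq0$ is $0$ if $a=1$, and $\omega^{-1}a$ otherwise. We regard \eqref{eq:digits} as a number in base $q$ whose least significant digit is $a_0$. A word register $\mathtt K$ starts at the largest such number and is counted down to zero.

Let $\mathrm{ord}(\mathtt K)$ be the least $i$ with $Y^i\mathtt K=0$. If the first nonzero digit of $\mathtt K$ has index $j_0$, then $\mathrm{ord}(\mathtt K)=\ell-j_0$. For $a\ne0$ and $j<\ell$, it follows that $\mathrm{ord}(\mathtt K+Y^jG(a))<\mathrm{ord}(\mathtt K)$ exactly when $j=j_0$ and $a=a_{j_0}$. The machine can compare two orders by multiplying copies of both words by $Y$ until one of them vanishes. To decrement $\mathtt K\ne0$, it does the following for $\mathtt a=1,\omega,\omega^2,\dots$ in turn.
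\begin{enumerate}
\item Set $\mathtt p\leftarrow G(\mathtt a)$ and $\mathtt p'\leftarrow G(\mathtt a^-)$.
\item While $\mathtt p\ne0$, test whether $\mathrm{ord}(\mathtt K+\mathtt p)<\mathrm{ord}(\mathtt K)$. If so, set $\mathtt K\leftarrow\mathtt K+\mathtt p+\mathtt p'$ and finish the decrement. If not, set $\mathtt p\leftarrow Y\mathtt p$ and $\mathtt p'\leftarrow Y\mathtt p'+G(\omega^{-1})$.
\end{enumerate}
After $j$ passes through the second step, $\mathtt p=Y^jG(\mathtt a)$ and $\mathtt p'=Y^jG(\mathtt a^-)+\sum_{i<j}Y^iG(\omega^{-1})$. The update therefore lowers the first nonzero digit by one and makes all earlier digits maximal, as required.

The program halts when $\mathtt K=0$, after at least $q^\ell-1\ge2^{n/\Delta}-1>N^2$ cycles. Its registers other than the $\mathtt X_i$ evolve deterministically and autonomously. Their joint content cannot repeat before the program halts, since it would otherwise never halt. This content therefore determines the number of elapsed cycles.

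\emph{The trigger.} Put $N'=N+s_m=O(N)$, and choose an integer $J\ge1$ with $\kappa/(2N')<\kappa^J\le1/(2N')$. Then $J=O(\log N)$, and so $J<q-1$. One further field register $\mathtt e$ is set to $\omega\mathtt e$ when the coin shows $1$, and to $1$ when it shows $0$. A cycle that begins with $\mathtt e=\omega^J$ is a \emph{reset}, in which all of the other registers are assigned their initial constants.

In a recorder without faults, a cycle is a reset exactly when the run of ones immediately preceding it has length congruent to $J$ modulo $q-1$. We use this rule to define resets from the coins alone. The \emph{age} at time $0$ is $a$ if the last completed reset was cycle $-a-1$.

\begin{lemma}\label{lem:age}
For $0\le a\le N'$, the age equals $a$ with probability at least $c/N$. Suppose that the data bits have values during the last $N^2$ cycles. Then, whatever the earlier state, and except with probability $O(N^2e^{-cn}+e^{-cN/\log N})$, the state at time $0$ determines the age and all of the data recorded since the last reset.
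\end{lemma}

\begin{proof}
The age is $a$ if the coins up to and including cycle $-a-1$ end in the pattern $01^J0$, and the following $a$ coins contain no run of $J$ ones. This has probability at least $(1-\kappa)^2\kappa^J(1-a\kappa^J)\ge c/N$.

Divide the last $N^2$ cycles into blocks of length $J+2$. Each block independently begins with $01^J$ with probability at least $c/N$, so some block does, except with probability $O(e^{-cN/\log N})$. Except with probability $O(N^2e^{-cn})$, the conclusion of Lemma \ref{lem:machine} holds in all of these cycles. The register $\mathtt e$ then holds its correct content from the first coin showing $0$ onward, and the other registers hold theirs from the next reset onward. The age is at most $N^2$, so it can be read from their contents, and then so can the data.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:runs}(ii)}

\begin{proof}
\emph{The network.} We use $\nu$ \emph{sensors}, which are single detectors whose activation has argument $Ru_k$. Let $\xi_k\in\{0,1\}^\nu$ be their response to $u_k$. Since $\varrho$ is strictly increasing, infinitely many sensors would determine $u_k$ almost surely. The polynomials of degree at most $d$ in $d$ variables form a finite-dimensional space. By martingale convergence we can therefore fix $\nu$, independently of $N$, so that
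\begin{equation}\label{eq:sensor}
\|g-\E[g\mid\xi]\|^2\le\frac\delta9\|g\|^2
\end{equation}
for every polynomial $g$ of degree at most $d$ in at most $d$ inputs.

This fixes the recorder and its cycle length $\tau$. Follow each sensor by a chain of $\tau-1$ bundles of width $n$, and count the sensor itself as bundle $0$. We have $F^i(0)\le p_-$ and $F^i(1)\ge p_+$. So at time $k$ the bundles numbered $i$ have the values $\xi_{k-1-i}$, except with probability $O(e^{-cn})$. For each $i\in\{0,\dots,\tau-1\}$, attach $d$ recorders with independent coins to the bundles numbered $i$.

The whole network has $O(n)$ detectors, and every activation has its argument in $[-R,R]$. Successive values of $n=\Delta b2^b$ differ by a factor of at most $4$. We can thus choose $b$ so that the network has at most $L$ detectors and $cL\le n\le L$. If the constant in the theorem is large enough, then $n/\log N$ and $N$ are as large as we need.

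\emph{The delays that are seen.} Every delay $k\le N$ can be written as $k=j\tau+1+i$ with $j\ge0$ and $0\le i<\tau$. If $j=0$, then $\xi_{-k}$ is present in the sensor chains at time $0$, and we call $k$ \emph{seen}. If $j\ge1$, the recorders attached to bundle $i$ read $\xi_{-k}$ in cycle $-j$. For a recorder of age $a\ge j$, this was cycle $a-j+1$ of its program. We call $k$ seen if one of these recorders has its age in $\{j-1+s_1,\dots,j-1+s_m\}$. By Lemma \ref{lem:age}, each of them does so with probability at least $cm/N\ge cL/N$.

Let $\Sigma$ be the set of seen delays. It depends only on the coins, so it is independent of the inputs and the sensors. Any $d$ delays can be assigned to distinct recorders, and hence
\begin{equation}\label{eq:cover}
\pi_U:=\Pr(U\subseteq\Sigma)\ge(cL/N)^d\qquad\text{for }|U|\le d .
\end{equation}
By Lemma \ref{lem:age} and a union bound over the sensor chains, a fixed function of the outcome $x$ recovers $\Sigma$ and $(\xi_{-k})_{k\in\Sigma}$, except with probability at most $N^{-4d-1}$. This holds for every input history.

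\emph{The readout.} Let $f\in\V_{N,d}$ with $\|f\|=1$. Expand $f$ in products of Legendre polynomials, and collect into $f_U$ the terms that involve exactly the delays in $U$. Then $f=\sum_{|U|\le d}f_U$. Put $g_U=\E[f_U\mid\xi]$, which depends only on $(\xi_{-k})_{k\in U}$. The pairs $(u_k,\xi_k)$ are independent, and both $f_U$ and $g_U$ average to zero over any one pair with delay in $U$. The functions $g_U$ are therefore mutually orthogonal, and so are the differences $f_U-g_U$. Define
\[
Z=\sum_{U\subseteq\Sigma,\ |U|\le d}\frac{g_U}{\pi_U}.
\]
Then $\E[Z\mid u]=\E[\sum_Ug_U\mid u]$, and \eqref{eq:sensor} and \eqref{eq:cover} give
\[
\|f-\E[Z\mid u]\|^2\le\sum_U\|f_U-g_U\|^2\le\frac\delta9,\qquad
\E Z^2=\sum_U\frac{\|g_U\|^2}{\pi_U}\le C(N/L)^d .
\]
For some $S\le C(N/L)^d$, the average of $Z$ over $S$ runs is thus within $\sqrt\delta/3$ of $\E[Z\mid u]$ in norm.

Let $W(x)$ be the result of evaluating the formula for $Z$ on the data decoded from $x$, and put $W(x)=0$ if $x$ cannot be decoded. There are $O(N^d)$ sets $U$, each $g_U$ is bounded by a constant, and $1/\pi_U=O(N^d)$. Hence $|Z|$ and $|W(x)|$ are $O(N^{2d})$. They agree except with probability $N^{-4d-1}$, so $\|W(x)-Z\|^2=O(1/N)\le\delta/9$. The same bound holds for their averages over the runs. Adding the three errors gives $\|\hat y-f\|\le\sqrt\delta$.
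\end{proof}

The proof uses only the last $O(N^2)$ time steps, so a washout of this length suffices from any initial state. The vector $W$ is linear in $f$, so training can be confined to a space of dimension $\binom{N+d}d$.

\appendix
\setcounter{section}{18}
\section{Supplementary Information}

\subsection{Conditions for the Two Designs}\label{si:designs}

Both activation functions are analytic and not affine, and their derivatives at $0$ are $1$ and $2/e$. They therefore satisfy the hypotheses of Theorem \ref{thm:memory}. Both are strictly increasing on the stated intervals, with values in $(0,1)$.

For the qubit network take $\Lambda(t)=R(2t-1)$. In the variable $w=2t-1$, the map $F$ is $w\mapsto\sin(2Rw)$. This map is odd and increasing, and it is strictly concave on $[0,1]$. For $1/2<R<\pi/4$ its slope at $0$ exceeds $1$ and its value at $1$ is less than $1$. It thus has a unique positive fixed point, which attracts $(0,1]$, and so $\varrho$ is restoring.

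For the optical network take $\Lambda(t)=0.9(2t-1)$, so that $F(t)=1-e^{-(0.1+1.8t)^2}$. Then $F(0)>0$, $F(0.1)<0.1$, $F(0.5)>0.5$ and $F(1)<1$. Since $F''$ has only one zero in $[0,1]$, there are exactly three fixed points, and $F(t)-t$ changes sign at each. As $F$ is increasing, the outer two attract the intervals on either side of the middle one. Hence $\varrho$ is restoring.

\subsection{Note on Related Results}\label{si:related}

The total information processing capacity of a noiseless reservoir equals its number of linearly independent readouts \cite{Dambre}. That count does not say which functions are computed, and all of the readouts could be functions of the latest input alone. Theorem \ref{thm:memory} identifies the span of all $2^L$ readouts with a prescribed space of tasks. Hu et al.~\cite{Hu} and Kim, Bang and Kim \cite{Kim} describe which features of a given reservoir survive a finite number of shots. Theorem \ref{thm:runs} optimizes over the reservoir. The restrictions argued by Polloreno \cite{Polloreno} concern the capacity of a single run, whereas our exponential memory is accumulated over many runs.

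Toyoizumi \cite{Toyoizumi} obtained a sequence memory of order $L/\log L$ from $L$ noisy neurons by error correction. Baumann, Stein and Linnhoff-Popien \cite{Baumann} showed that the longest time for which an input can influence a noisy quantum reservoir is exponential in the number of qubits reset per step. Their construction holds one stored bit for that time, and does not recall every input within it. Gonon, Mart\'inez-Pe\~na and Ortega \cite{GMO} approximate state-space systems with a number of qubits that is logarithmic in the accuracy. Their networks feed exact probabilities back as a real-valued classical state, while only $L$ sampled bits pass between the steps of a stochastic ESN.

General fault-tolerant computation against adversarial errors has recently been achieved \cite{BGV}, including with a constant fraction of errors and constant space overhead \cite{ConstFT}. We do not claim constant-overhead fault tolerance as a new principle. We give the special-purpose construction of Lemmas \ref{lem:machine} and \ref{lem:age} because a reservoir must apply the same weights at every step, accept a continuing stream of inputs, and start from an unknown state.

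\end{document}
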